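# The Price of Coherence in Multiple Testing for Pattern Identification

Claude

*Autonomous unpublished manuscript*

A time-course experiment is usually screened for several temporal patterns. The resulting gene lists ought to be coherent: a gene reported for one pattern should be reported for every pattern that it implies. The optimal procedure of Sun and Wei (2011) lacks this property. We determine how much of its power must be given up to obtain it, in a hidden Markov model with $K$ time points and known parameters. Suppose that every pattern receives a list with marginal false set rate at most $\alpha<1/2$. For every Markov chain under which all state sequences are possible, the fraction of the oracle's sensitivity that coherent lists can retain for all patterns at once is $2^{-K^2+O(K\log K)}$, in the worst case over the observation distributions. The exponent comes from the number of Boolean threshold functions. For the $K$ partial conjunction patterns alone, the worst-case fraction over all hidden Markov models is exactly $1/K$. We also find the exact limits of the worst-case fraction, as $K\to\infty$, when the oracle is held to a stricter level and when only the expected false set proportion is constrained.

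KEY WORDS: Compound decision problem; False discovery rate; Hidden Markov models; Logical coherence; Partial conjunction tests; Threshold functions.

## 1. INTRODUCTION

Time-course expression studies rarely ask a single question. From one dataset an investigator may want the genes that respond at all, those that respond early, and those that respond early and then recover. Sun and Wei (2011) gave a framework that covers all such questions. At each of $K$ time points a gene is equally expressed (EE) or differentially expressed (DE), and a pattern is any set of state sequences. Genes are ranked by the generalized local index of significance (GLIS), the posterior probability under a hidden Markov model (HMM) that the pattern is absent. The longest list with average GLIS at most $\alpha$ is reported. For one pattern, this controls the false set rate (FSR) and asymptotically matches an oracle.

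Lists for different patterns can contradict each other. As an example, let $\alpha=0.05$ and suppose that the data single out three groups:

1. 100 genes that certainly respond early;
2. 100 genes that respond early with probability 0.90 and otherwise do not respond;
3. 500 genes that respond late with probability 0.94 and otherwise do not respond.

The GLIS list for "early response" consists of groups 1 and 2. The list for "some response" consists of groups 1 and 3. Half of the early responders are therefore not reported as responders, and adding them raises the error rate of the second list to 0.057.

Following Gabriel (1969), we call lists *coherent* if such contradictions never occur. The two competitors that GLIS outperforms in Sun and Wei (2011) are both coherent. They are the Viterbi rule and, across partial conjunction patterns, the Simes-based procedure of Benjamini and Heller (2008). It is natural to ask whether GLIS can be made coherent while keeping its power.

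When the familywise error rate over all hypotheses is controlled, coherence costs nothing, because every implied rejection can be added (Sonnemann and Finner 1988). Coherence of Bayes tests has been studied by Lavine and Schervish (1999), Izbicki and Esteves (2015), and da Silva et al. (2015). For false discovery rates the closest work is the p-filter of Barber and Ramdas (2017). They showed that separate analyses of hypotheses and of groups can conflict, and they constructed consistent lists with error control in every layer; see also Ramdas et al. (2019) and Katsevich and Sabatti (2019). Wang et al. (2018, Remark 3) noted that adaptive partial conjunction lists need not be nested. To our knowledge, none of these works determines the power that every coherent procedure must lose relative to separately optimal lists.

This article determines that loss in the worst case. Our main result concerns the family of all patterns, with the marginal FSR controlled for each. If the Markov chain gives positive probability to every state sequence, the worst-case fraction of the oracle's sensitivity that can be retained is
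$$2^{-K^2+O(K\log K)}.$$
One half of this statement says that no repair of GLIS retains a constant fraction of its power, or even a fraction exponentially small in $K$. The other half says that the loss is far smaller than the number $2^{2^K}$ of patterns would suggest. This gain is due to the conditional independence of the observations, without which the loss is doubly exponential. We also study two relaxations of the error constraint and show that, for each, a simple cutoff rule is minimax as $K\to\infty$.

Section 2 formulates the problem and Section 3 states the results. Section 4 describes the procedure and the least favorable model behind the main theorem. Proofs are collected in the Appendix.

## 2. COHERENT SET-WISE TESTING

### 2.1 The Model and the Oracle

Let $\Omega=\{0,1\}^K$, where 1 stands for DE. The genes yield independent copies $(\theta_i,x_i)$, $i=1,\dots,m$, of a pair $(\theta,x)$. For this generic pair, subscripts refer to time. The state sequence $\theta\in\Omega$ is a possibly inhomogeneous Markov chain with law $\pi$. The observations are conditionally independent:
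$$f(x\mid\theta)=\prod_{k=1}^K f_{k,\theta_k}(x_k).\tag{2.1}$$
The densities $f_{k,0}$ and $f_{k,1}$ are arbitrary and may be discrete. All parameters are known. Our impossibility results therefore apply to data-driven procedures as well.

A *pattern* is a set $A\subseteq\Omega$, the nonnull parameter space. Write $\nu_x$ for the posterior law of $\theta$. The GLIS statistic for $A$ is
$$\ell_A(x)=\nu_x(\Omega\setminus A).$$

A *procedure* for a family of patterns returns a list $R(A)\subseteq\{1,\dots,m\}$ for each member $A$. It may use the data of all genes and may be randomized. Let $V(A)$ be the number of listed genes with $\theta_i\notin A$, and define
$$\mathrm{FSR}(A)=E\frac{V(A)}{|R(A)|\vee1},\qquad \mathrm{mFSR}(A)=\frac{EV(A)}{E|R(A)|},\qquad \mathrm{ETP}(A)=E\{|R(A)|-V(A)\},$$
with $0/0=0$. The expected number of true positives, $\mathrm{ETP}(A)$, is proportional to the sensitivity, which is one minus the marginal missed set rate.

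The yield per gene of the oracle at level $\beta$ is
$$Y_\beta(A)=\max\big\{E\,\psi(1-\ell_A):\ 0\le\psi(x)\le1,\ E\,\psi(\ell_A-\beta)\le0\big\}.\tag{2.2}$$
The maximum is attained by thresholding $\ell_A$, with randomization at the cutoff. This is the oracle of Sun and Wei (2011), in the marginal form used in their proofs. With the odds function $\omega(u)=u/(1-u)$, the constraint in (2.2) reads $E\psi\ell_A\le\omega(\beta)E\psi(1-\ell_A)$.

### 2.2 Coherence and the Guaranteed Fraction

Throughout, $0<\beta\le\alpha<1/2$ and $K\ge2$. We say that a procedure

- is *coherent* if $A\subseteq B$ implies $R(A)\subseteq R(B)$;
- is *valid* if $\mathrm{mFSR}(A)\le\alpha$ for every $A$ in the family;
- *retains the fraction* $\rho$ if $\mathrm{ETP}(A)\ge\rho\,mY_\beta(A)$ for every $A$ in the family.

In particular, a procedure is valid if its lists always have average GLIS at most $\alpha$.

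The *guaranteed fraction* for a class of models is the supremum of the $\rho\in[0,1]$ such that, in every model of the class and for every $m$, some valid coherent procedure retains $\rho$. Unless stated otherwise, the family consists of all patterns and $\beta=\alpha$. Without the coherence requirement the guaranteed fraction would be 1.

## 3. THE PRICE OF COHERENCE

### 3.1 The Main Result

For a fixed chain $\pi$, let $\rho(\pi)$ be the guaranteed fraction over all observation distributions in (2.1).

**Theorem 1.** There is an absolute constant $C$ such that, for every $K\ge2$, every $\alpha\in(0,1/2)$, and every Markov chain with $\pi(\theta)>0$ for all $\theta\in\Omega$,
$$2^{-K^2-CK\log K}\le\rho(\pi)\le2^{-K^2+CK\log K}.$$
The first inequality holds for every law $\pi$ on $\Omega$, Markov or not, and is achieved by a procedure that also has $\mathrm{FSR}(A)\le\alpha$ for all $A$.

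The leading exponent is thus the same for independent time points as for highly persistent chains. The next result shows the roles of the family and of assumption (2.1).

**Proposition 1.** Let $\beta=\alpha$.

(a) For any family of $n$ patterns and any joint law of $(\theta,x)$, some valid coherent procedure retains $1/n$.

(b) For the $K$ partial conjunction patterns $\{\sum_k\theta_k\ge u\}$, $u=1,\dots,K$, the guaranteed fraction over all HMMs is exactly $1/K$. The same holds for the $K$ early response patterns $\{\theta_1+\dots+\theta_k\ge1\}$, $k=1,\dots,K$.

(c) For the family of all patterns, the guaranteed fraction over all joint laws of $(\theta,x)$ is $2^{-2^K+O(K)}$.

### 3.2 Relaxing the Level

One may hope to recover the oracle's power by giving the coherent lists a slightly larger error rate. Let $\rho_K(\alpha,\beta)$ be the guaranteed fraction over all HMMs with $K$ time points, when the oracle works at level $\beta\le\alpha$.

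**Theorem 2.** Let $\varepsilon=1-\omega(\beta)/\omega(\alpha)$. Then
$$\varepsilon\le\rho_K(\alpha,\beta)\le\big(\sqrt\varepsilon+2^{1-K/2}\big)^2 .$$
The fraction $\varepsilon$ is retained by the fixed cutoff rule $R(A)=\{i:\ell_A(x_i)\le\alpha\}$.

This rule thresholds the local false discovery rate of Efron et al. (2001), and its coherence is well known (Lavine and Schervish 1999). It gives up the averaging from which the step-up rule draws its extra power. Theorem 2 shows that no coherent procedure improves its worst-case guarantee by more than an amount exponentially small in $K$.

### 3.3 Random Cutoffs

For fixed cutoffs that select a positive proportion of genes, the FSR and the mFSR are asymptotically equal. They can differ when the false set proportion stays random in the limit, and optimal rules for a single family can exploit this (Heller and Rosset 2021; Nie and Wu 2023). The distinction has a large effect here.

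Let $\tilde\rho_K(\alpha)$ be defined like $\rho_K(\alpha,\alpha)$, with the constraint $\mathrm{FSR}(A)\le\alpha$ in place of $\mathrm{mFSR}(A)\le\alpha$. Put $h(M)=1-M^{-1}\log(1+M)$ and
$$r(\alpha)=\sup\Big\{q\Big(1-\frac{\omega(\alpha)}M\Big):\ 0\le q\le1,\ M>0,\ q\,h(M)\le\alpha\Big\}.$$

**Theorem 3.** As $K\to\infty$, $\tilde\rho_K(\alpha)$ decreases to $r(\alpha)$, and $1/2\le r(\alpha)\le(1+3\alpha)/2$. For each feasible pair $(q,M)$, the fraction $q\{1-\omega(\alpha)/M\}$ is retained by the rule $R(A)=\{i:\ell_A(x_i)<T\}$. Here one random cutoff $T\ge0$ is used for all genes and patterns, with
$$P(T>u)=q\{1-\omega(u)/M\}_+,\qquad 0\le u<1 .$$

This rule controls the FSR by being conservative in some experiments and liberal in others. If every list must have average GLIS at most $\alpha$ in the experiment at hand, the upper bound of Theorem 1 applies.

### 3.4 Numerical Illustration and Scope

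The inflammation study analyzed by Sun and Wei (2011) has $K=6$. For this $K$, the guaranteed fraction over all HMMs is $1/6$ for the partial conjunction patterns and, by Theorem 2, at most $1/16$ for all patterns. For $K=20$, coherent lists at level 0.055 can guarantee between 9.5% and 9.7% of the sensitivity of the oracle at level 0.05. At level 0.10 they can guarantee about 53%.

These are worst-case statements. Our least favorable observation distributions are discrete, and we make no claim about the loss within the Gamma–Gamma family. The constant in Theorem 1 is large, so that theorem describes growth in $K$. Its least favorable model uses genes whose GLIS is extremely close to $\alpha$. Theorem 2 gives the loss that remains once a fixed margin in the level is allowed.

## 4. TECHNICAL DETAILS AND DERIVATION OF THE MAIN RESULT

### 4.1 Reduction to One Gene

Write $z_A=\ell_A-\alpha$ and $S_A=Ez_A^-$, where $z^+$ and $z^-$ are the positive and negative parts. Genes with $z_A<0$ supply a budget $S_A$, and genes with $z_A>0$ spend it. If $A\subseteq B$, then $z_B\le z_A$ and $S_A\le S_B$.

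**Lemma 1.** For any $m$, a valid coherent procedure retaining $\rho$ exists if and only if there are functions $0\le\varphi_A(x)\le1$ such that
$$\varphi_A\le\varphi_B\ \ (A\subseteq B),\qquad E\varphi_Az_A\le0,\qquad E\varphi_A(1-\ell_A)\ge\rho Y_\beta(A).\tag{4.1}$$
In that case the procedure can be chosen to have $\mathrm{FSR}(A)\le\alpha$ as well.

The middle condition implies $E\varphi_Az_A^+\le S_A$. The difficulty is that $B$ inherits the selections of all its subpatterns but has only one budget.

### 4.2 A Coherent Oracle Procedure

We make different patterns select the same genes whenever they nearly agree about those genes. There are three steps.

*Step 1 (Types).* Let $\delta=(K+2)^{-2}$. Choose cut points $2^{-K}=c_0<\dots<c_J=9$ with $c_{j+1}/c_j\le e^\delta$ and $J=O(K^3)$. The *type* of $x$ at scale $\tau>0$ is the array of indicators
$$1\{\nu_x(\theta)>c_j\tau\},\qquad\theta\in\Omega,\ 0\le j\le J.$$
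A type divides the state sequences into *large* ones, with $\nu_x(\theta)>9\tau$, *small* ones, with $\nu_x(\theta)\le2^{-K}\tau$, and *intermediate* ones.

**Lemma 2.** Under (2.1), the number of types that occur, over all $x$ and all scales together, is at most
$$Q=3^K\{(J+1)2^K+1\}^{K+1}=2^{K^2+O(K\log K)}.$$

*Step 2 (Rounding).* Within a type, we round the functions $z_A$ so that the patterns close to any given $B$ have few distinct roundings.

**Lemma 3.** Assume (2.1). Let $X$ be the set of observations with a given type at a given scale $\tau$. There are random functions $\hat z_A$ on $X$, one for each $A\subseteq\Omega$, with the following properties.

(i) $|\hat z_A-z_A|\le4\tau$ on $X$.

(ii) Fix $B$, and let $A$ range over the subsets of $B$ such that $\nu_x(B\setminus A)\le9\tau$ for some $x\in X$. The expected number of distinct functions $\hat z_A$ is at most $C_0=\exp(22e)$.

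The proof applies two standard devices to a Taylor expansion of the posterior. One is a basis of maximal volume (e.g., Awerbuch and Kleinberg 2004). The other is rounding after a random shift (e.g., Saks and Zhou 1999).

*Step 3 (Selection).* Let
$$N_A=\max\{E\psi:\ 0\le\psi\le1,\ E\psi z_A\le0\},$$
so that $Y_\alpha(A)\le N_A$. Call $A$ *active* if $S_A>0$. For active $A$, let $\tau_A$ be the integer power of 2 with
$$2S_A/N_A\le\tau_A<4S_A/N_A .\tag{4.2}$$
A maximizing $\psi$ has $E\psi1\{z_A>\tau_A\}\le S_A/\tau_A\le N_A/2$. Hence $P(z_A\le\tau_A)\ge N_A/2$, and we can choose numbers $n(A,t)$ with
$$0\le n(A,t)\le P(x\text{ has type }t\text{ at scale }\tau_A,\ z_A\le\tau_A),\qquad\sum_tn(A,t)=N_A/2 .$$
When $n(A,t)>0$, define
$$G(A,t)=\{x\text{ of type }t\text{ at scale }\tau_A:\ \hat z_A(x)\le5\tau_A\},\qquad g_{A,t}=\frac{n(A,t)}{P\{G(A,t)\}}\,1_{G(A,t)} .$$
By Lemma 3(i), $G(A,t)$ contains every $x$ of that type with $z_A\le\tau_A$, so $g_{A,t}\le1$. Also $z_A\le9\tau_A$ on $G(A,t)$.

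Let $g_B(x)$ be the expectation, over the rounding, of the maximum of $g_{A,t}(x)$ over active $A\subseteq B$ and all $t$. An empty maximum is zero. Put $D=9C_0(2K+15)Q$ and
$$\varphi_B(x)=\begin{cases}1,&z_B(x)\le0,\\ g_B(x)/D,&z_B(x)>0.\end{cases}\tag{4.3}$$
The Appendix shows that (4.3) satisfies (4.1) with $\rho=1/(4D)$.

### 4.3 A Least Favorable Model

For the opposite bound we need many subpatterns of one pattern $B$, each of which depends on its own class of genes. Such classes cannot be prescribed freely. Under (2.1), observations from different classes can be recombined across time points, and a recombined class might serve many patterns at once. We prevent this by making each class the unique solution of a linear program.

**Lemma 4.** For each $n\ge1$ there exist $\sigma\in(0,1)$, $\gamma\ge0$, $a\in\{1,\dots,n\}^n$, and a finite set $\mathcal W\subset[0,\infty)^n$ with
$$\log_2|\mathcal W|\ge n^2-O\{n\log(n+1)\},$$
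such that the following holds. Each $w\in\mathcal W$ has a set $H_w$ of at most $n$ pairs $(y,s)\in\{0,1\}\times\{0,1\}^n$, with $s\ne0$, for which

(i) $a\cdot w=\gamma$, and $\sigma y+w\cdot s=1$ for all $(y,s)\in H_w$;

(ii) if $v\ge0$, $v\ne w$, and $\sigma y+v\cdot s\ge1$ for all $(y,s)\in H_w$, then $a\cdot v>\gamma$.

In the model built from Lemma 4, a gene carries a vector $v$ of evidence strengths with probability about $\eta^{a\cdot v}$, where $\eta$ is small. The pattern indexed by $w$ can afford the gene only if $v$ meets the constraints in $H_w$. By (ii), almost all affordable genes have $v=w$.

## APPENDIX: PROOFS

### Proof of Lemma 1

Given a procedure, put $\varphi_A(x)=m^{-1}\sum_iP\{i\in R(A)\mid x_i=x\}$. Genes are independent, so the conditional probability of $\theta_i\notin A$ given all the data is $\ell_A(x_i)$. Hence $E|R(A)|=mE\varphi_A$ and $EV(A)=mE\varphi_A\ell_A$, which gives (4.1).

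Conversely, take independent uniform variables $U_i$ and put $R(A)=\{i:U_i<\varphi_A(x_i)\}$. This procedure is coherent and valid, and it retains $\rho$. Given $R(A)$, each listed gene is null with probability $\mathrm{mFSR}(A)$. Thus $\mathrm{FSR}(A)\le\alpha$. ∎

### Proof of Lemma 2

For a given $x$, the likelihood (2.1) is positive on one of the $3^K$ subcubes of $\Omega$ and zero elsewhere. On that subcube,
$$\nu_x(\theta)/\tau=\pi(\theta)\exp\Big(\lambda_0+\sum_k\lambda_k\theta_k\Big)\tag{A.1}$$
for some $\lambda\in\mathbb R^{K+1}$ depending on $x$ and $\tau$.

Given the subcube, the type is determined by the membership of $\lambda$ in at most $H=(J+1)2^K$ fixed open half-spaces. Choose one $\lambda$ for each type. Translate the boundary hyperplanes slightly, so that they avoid these points and no membership changes. Different types then lie in different regions of the arrangement. The number of regions is at most $\sum_{j\le K+1}\binom Hj\le(H+1)^{K+1}$ (see Baldi and Vershynin 2019, Lemma 2.2). ∎

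### Proof of Lemma 3

Let $L$ and $W$ be the sets of large and intermediate sequences, and fix $x^0\in X$. For $x\in X$, the function $u_x(\theta)=\log\{\nu_x(\theta)/\nu_{x^0}(\theta)\}$ satisfies $|u_x|\le\delta$ on $W$. By (A.1), it is the restriction to $W$ of an affine function.

The vectors $(1,\theta)$, $\theta\in W$, span a space of dimension $d\le K+1$. Choose from them a basis $(1,\theta^1),\dots,(1,\theta^d)$ of maximal volume. By Cramer's rule, every $\theta\in W$ has
$$(1,\theta)=\sum_lb_l(\theta)(1,\theta^l),\qquad |b_l(\theta)|\le1.$$
Therefore $u_x(\theta)=\sum_lb_l(\theta)u_l$, where $u_l=u_x(\theta^l)$. Expanding the exponential over multi-indices $\kappa\in\{0,1,\dots\}^d$ gives
$$\nu_x(A\cap W)=\sum_\kappa\Gamma_\kappa(A)\frac{u^\kappa}{\kappa!},\qquad\Gamma_\kappa(A)=\sum_{\theta\in A\cap W}\nu_{x^0}(\theta)\,b(\theta)^\kappa .$$
If $W$ is empty, this term is omitted below.

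Independently for each $\kappa$, take a uniformly shifted grid of mesh $\tau(K+2)^{|\kappa|}$. The same grids are used for all patterns. Round $\Gamma_\kappa(A)$ down to a grid point $\hat\Gamma_\kappa(A)$, and set
$$\hat z_A(x)=1-\alpha-\nu_x(A\cap L)-\sum_\kappa\hat\Gamma_\kappa(A)\frac{u^\kappa}{\kappa!}.$$
The rounding error is at most
$$\tau\sum_\kappa\frac{\{(K+2)\delta\}^{|\kappa|}}{\kappa!}=\tau e^{d/(K+2)}\le e\tau .$$
The small sequences have total mass at most $\tau$. This proves (i).

Now let $A$ be as in (ii). The set $B\setminus A$ contains no large sequence, so $A\cap L=B\cap L$. Moreover,
$$|\Gamma_\kappa(A)-\Gamma_\kappa(B)|\le\nu_{x^0}\{(B\setminus A)\cap W\}\le9e^\delta\tau\le11\tau .$$
So all the values $\Gamma_\kappa(A)$ lie in a fixed interval of length $22\tau$. The number of rounded values is at most one plus the number of grid points in this interval. By independence of the grids, the expected number of distinct functions is at most
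$$\prod_\kappa\big\{1+22(K+2)^{-|\kappa|}\big\}\le\exp\Big\{22\Big(1+\frac1{K+1}\Big)^{d}\Big\}\le C_0 .\qquad∎$$

### Proof of Lemma 4

We use the following theorem of Kahn, Komlós, and Szemerédi (1995, Section 4), which sharpens Zuev (1989). The number of sets $\{s\in\{0,1\}^n:w\cdot s<b\}$, with $w\in\mathbb R^n$ and $b\in\mathbb R$, is $2^{n^2-n\log_2n+O(n)}$.

Reflecting coordinates makes $w\ge0$ and reduces the count by a factor of at most $2^n$. If the set is nonempty, we may then scale $b$ to 1. So there are at least $2^{n^2-O\{n\log(n+1)\}}$ sets of the form $T=\{s:w\cdot s<1\}$ with $w\ge0$. For small enough $\sigma>0$, all the polyhedra
$$P_T=\{w\ge0:\ w\cdot s\le1-\sigma\ \ (s\in T),\quad w\cdot s\ge1\ \ (s\notin T)\}$$
are nonempty. They are disjoint, and each has a vertex because it contains no line.

Choose a vertex $w$ of each $P_T$, together with $n$ linearly independent constraints that are tight there. Each of these reads either $w_k=0$ or $\sigma y+w\cdot s=1$, with $y\in\{0,1\}$ and $s\ne0$. Let $H_w$ collect the pairs $(y,s)$ of the second kind.

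Let $a$ be the sum of the $n$ normal vectors. These are 0–1 vectors that span $\mathbb R^n$, so $a\in\{1,\dots,n\}^n$. The number $\gamma=a\cdot w$ has the form $i-\sigma j$ with integers $0\le i,j\le n$.

A vector $v$ as in (ii) satisfies all $n$ equations with "$\ge$" in place of "$=$". At least one inequality is strict, because $v\neq w$. Summing gives $a\cdot v>\gamma$.

There are at most $(n+1)^{n+2}$ possible pairs $(a,\gamma)$. Let $\mathcal W$ consist of the vertices that share the most frequent pair. ∎

### Proof of Theorem 1

(i) *Attainability.* The functions (4.3) increase with $B$. We show that
$$E\,g_Bz_B^+\le DS_B .\tag{A.2}$$
This gives $E\varphi_Bz_B\le0$.

Fix $B$. Call $(A,t)$ *relevant* if $A\subseteq B$ is active, $n(A,t)>0$, and $\nu_x(B\setminus A)\le9\tau_A$ for some $x$ of type $t$ at scale $\tau_A$. Relevance does not depend on the rounding.

Suppose that $A\subseteq B$, $g_{A,t}(x)>0$, and $z_B(x)>0$. Then
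$$0<z_B(x)\le z_A(x)\le9\tau_A,\qquad\nu_x(B\setminus A)=z_A(x)-z_B(x)\le9\tau_A .$$
So only relevant pairs contribute to (A.2).

Let $n^*(\tau,t)$ be the largest $n(A,t)$ among relevant pairs with $\tau_A=\tau$, and zero if there is none. Functions $g_{A,t}$ with the same set $G(A,t)$ are multiples of one another, so their maximum has mean at most $n^*(\tau,t)$. By Lemma 3(ii), the expected number of distinct sets for given $(\tau,t)$ is at most $C_0$. Hence
$$E\,g_Bz_B^+\le9C_0\sum_t\sum_\tau\tau\,n^*(\tau,t).\tag{A.3}$$

It remains to sum over scales. Fix $t$, and let $(A_1,t)$ be a relevant pair with the largest scale $\tau_1$. By (4.2), every relevant pair satisfies
$$\tau_A\,n(A,t)\le2S_A\le2S_B .$$
We use this bound for the $K+7$ scales above $2^{-K-7}\tau_1$.

Now let $(A,t)$ be relevant with $\tau=\tau_A\le2^{-K-7}\tau_1$. The set of large sequences is determined by $t$ alone, and both $A$ and $A_1$ agree with $B$ on it. So every $x$ of type $t$ at scale $\tau$ with $z_A(x)\le\tau$ satisfies
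$$z_{A_1}(x)\le\tau+9\cdot2^K\tau\le\frac{10}{128}\tau_1<\frac{S_{A_1}}{2N_{A_1}} .$$
These $x$ have probability at least $n(A,t)$. Suppose that $n(A,t)\ge2N_{A_1}$. We could then select mass $2N_{A_1}$ of them, together with all $x$ having $z_{A_1}<0$, and keep $E\psi z_{A_1}\le0$. This contradicts the definition of $N_{A_1}$. Therefore
$$\tau\,n(A,t)\le2N_{A_1}\tau\le8S_B\,\tau/\tau_1 .$$
Over dyadic $\tau\le2^{-K-7}\tau_1$, these bounds sum to at most $S_B$. The inner sum in (A.3) is thus at most $(2K+15)S_B$, and Lemma 2 yields (A.2).

Finally we bound the power. If $A$ is active, the functions $g_{A,t}$ have disjoint supports as $t$ varies, so $E\varphi_A\ge N_A/(2D)$. If $A$ is not active, then $N_A=P(z_A\le0)\le E\varphi_A$. In both cases validity gives
$$E\varphi_A(1-\ell_A)\ge(1-\alpha)E\varphi_A\ge\frac{Y_\alpha(A)}{4D}.$$
Since $4D=2^{K^2+O(K\log K)}$, Lemma 1 proves the first inequality. No property of $\pi$ was used.

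(ii) *Impossibility.* By enlarging $C$ we may assume $K\ge4$. Apply Lemma 4 with $n=K-3$, and write $\zeta=(\theta_3,\dots,\theta_K)$. We regard each $(y,s)\in H_w$ as a possible value of $\zeta$.

Exchanging the labels 0 and 1 at a time point preserves the problem. So we may assume that, given $\theta_2=0$,

- the probability $q$ of $\theta_1=1$ is at most $1/2$;
- the most probable value of $\zeta$ is $0$, with probability $\pi_0\ge2^{-K}$.

We use the patterns
$$B=\{\theta_1=1,\ \theta_2=0\},\qquad A_w=B\cap\{\zeta\not\ge(y,s)\text{ for all }(y,s)\in H_w\},\quad w\in\mathcal W,$$
where vectors are compared coordinatewise. The observation distributions depend on a parameter $\eta\downarrow0$, with everything else held fixed.

*Time 2* is observed without error. Genes with $\theta_2=1$ are certainly null for these patterns and are of no use in their lists. From now on all probabilities are conditional on $\theta_2=0$, which rescales both sides of the conditions in (4.1). By the Markov property, time 1 is then independent of times $3,\dots,K$.

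*Time 1* has three outcomes. The *sure* outcome has probability $\eta^{1+\gamma}$ and gives $\theta_1=1$ posterior probability 1. The *weak* outcome has probability $q$ and gives it posterior probability $1-\alpha-\eta$. The third outcome takes the remaining mass. These requirements define $f_{1,0}$ and $f_{1,1}$ for small $\eta$. The posterior probability for the third outcome tends to $q\alpha/(1-q)\le\alpha$, so there $z_B\ge1-2\alpha-o(1)>0$. Consequently
$$S_{A_w}\le S_B=\alpha\eta^{1+\gamma},\qquad z_B=\eta\ \text{ for weak genes}.\tag{A.4}$$

*Time 3* shows a fixed symbol with probability 1 in state 0. In state 1 it shows that symbol with probability $p\eta^\sigma$, where $p=\alpha/(4K)$, and otherwise shows $*$.

*Time $k+3$*, for $1\le k\le n$, shows either $*$ or a value in the finite set $\mathcal V$, which consists of 0 and all coordinates of vectors in $\mathcal W$. In state 0, the value $u$ has probability $\eta^{a_ku}/Z_k$, where the normalizing constant $Z_k$ tends to 1. In state 1 this probability is multiplied by $p\eta^u$, and $*$ takes the remaining mass.

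Let $v\in\mathcal V^n$ record the last $n$ observations, with $*$ recorded as 0. Each value $v$ has probability at most $\eta^{a\cdot v}$. Call a gene *clean* if it shows no $*$.

The posterior law of $\zeta$ is obtained from its prior as follows. Starred coordinates are forced to equal 1. Each other coordinate equal to 1 contributes a factor $p\eta^\sigma$ or $p\eta^{v_k}$. The result is then normalized. Since $\pi$ has full support, there is $c>0$, not depending on $\eta$, such that every gene satisfies
$$P\{\zeta\ge(y,s)\mid x\}\ge c\,\eta^{\sigma y+v\cdot s}.\tag{A.5}$$
Since 0 is the prior mode and $s\ne0$, every clean gene satisfies
$$P\{\zeta\ge(y,s)\mid x\}\le p(1+p)^K\eta^{\sigma y+v\cdot s}\le\frac{\alpha}{2K}\,\eta^{\sigma y+v\cdot s}.\tag{A.6}$$

We first bound the oracle's yield for $A_w$. Clean sure genes have mass at least $\pi_0\eta^{1+\gamma}$, and $z_{A_w}\le-\alpha/2$ for them by (A.6). Clean weak genes with $v=w$ have mass at least $\{1-o(1)\}\pi_0\eta^\gamma$, and $z_{A_w}\le2\eta$ for them by (A.6) and Lemma 4(i). Selecting all of the former and mass $\alpha\pi_0\eta^\gamma/5$ of the latter is feasible in (2.2). Hence, for small $\eta$,
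$$Y_\alpha(A_w)\ge\alpha\pi_0\eta^\gamma/10 .\tag{A.7}$$

Now suppose that (4.1) can be satisfied with the same $\rho$ for all small $\eta$. By (A.4), $E\varphi_{A_w}z_{A_w}^+\le\alpha\eta^{1+\gamma}$. Each of the following groups therefore contributes only $o(\eta^\gamma)$ to $E\varphi_{A_w}$.

- Sure genes have mass $\eta^{1+\gamma}$.
- Genes with the third outcome at time 1 have $z_{A_w}/\eta\to\infty$.
- Weak genes with $\sigma y+v\cdot s<1$ for some $(y,s)\in H_w$ also have $z_{A_w}/\eta\to\infty$, by (A.5).
- The other weak genes with $v\ne w$ have mass $o(\eta^\gamma)$, by Lemma 4(ii).

By (A.7), $\varphi_{A_w}$ must select mass at least $\{\rho\alpha\pi_0/10-o(1)\}\eta^\gamma$ of weak genes with $v=w$. These classes are disjoint for different $w$, and $\varphi_B\ge\varphi_{A_w}$. So (A.4) gives
$$|\mathcal W|\,\{\rho\alpha\pi_0/10-o(1)\}\,\eta^{1+\gamma}\le E\varphi_Bz_B^+\le\alpha\eta^{1+\gamma}.$$
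Letting $\eta\to0$ yields $\rho\le10\cdot2^K/|\mathcal W|\le2^{-K^2+O(K\log K)}$. ∎

### Proof of Proposition 1

(a) Let $\psi_A$ attain (2.2). Put $\varphi_B=1$ where $z_B\le0$, and $\varphi_B=n^{-1}\sum_{A\subseteq B}\psi_A$ elsewhere, the sum being over the family. These functions increase with $B$, and $\varphi_B\ge\psi_B/n$. Validity follows from $E\psi_Az_B^+\le E\psi_Az_A^+\le S_A\le S_B$.

(b) By (a), only the upper bound is needed. Let DE be an absorbing state, entered at time $k$ with probability $\eta^{K+1-k}$ and never entered otherwise. Up to null sets, both families consist of the patterns $A_k=\{\text{onset at or before }k\}$.

Fix $M>1$, and let $t_k=M^k$ and $f_k=\omega(\alpha)(t_k+1)$. At time $k$ a flag appears with probability $t_k\eta^k$ under DE and $f_k\eta^{K+1}$ under EE. At time 1 a separate *sure* symbol appears with probability $\eta$ under DE and never under EE. Otherwise the observation is blank.

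Measure mass in units of $\eta^{K+1}$ and let $\eta\to0$. Sure genes have mass 1 and belong to every $A_k$. Call a gene class $k$ if its only nonblank observation is a flag at time $k$. In class $k$, mass $t_k+o(1)$ has onset $k$, mass $f_k+o(1)$ is never DE, and mass $o(1)$ has another onset. Genes with two or more flags have mass $o(1)$. Entirely blank genes have $\ell_{A_k}=1-O(\eta)$. A valid list thus contains mass $O(1)$ of them, which yields only $o(1)$ true positives.

The oracle can take the sure genes and a fraction $1-o(1)$ of class $k$, so $Y_\alpha(A_k)\ge t_k$ for small $\eta$. If $\varphi_{A_k}$ selects a fraction $u_k$ of class $k$, then
$$1+\sum_{j<k}t_j+u_kt_k\ge\rho t_k-o(1).$$
Since $f_k-\omega(\alpha)t_k=\omega(\alpha)$, coherence and validity for $A_K$ give $\sum_ku_k\le1+o(1)$. Letting $\eta\to0$ and then $M\to\infty$ gives $\rho\le1/K$.

(c) The lower bound follows from (a). For the upper bound, fix distinct $s_0,s_1\in\Omega$ and put $B=\Omega\setminus\{s_0\}$. Let $\mathcal C$ consist of the subsets of $B$ that contain $s_1$ and have size $2^{K-1}$. Then $|\mathcal C|=2^{2^K-O(K)}$.

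Take one outcome of relative mass $\eta$, with posterior concentrated at $s_1$. For each $A\in\mathcal C$, take an outcome of relative mass $\alpha$, whose posterior puts $\alpha+\eta$ on $s_0$ and spreads the rest uniformly over $A$.

The oracle for $A$ can select the first outcome and outcome $A$. Every other outcome has $z_A$ bounded away from zero, so a valid list for $A$ contains only mass $O(\eta)$ of them. It must therefore contain a fraction $\rho-O(\eta)$ of outcome $A$. Coherence and validity for $B$ give $|\mathcal C|\{\rho-O(\eta)\}\alpha\eta\le\alpha\eta$. Hence $\rho\le1/|\mathcal C|$. ∎

### Proof of Theorem 2

The fixed cutoff rule is coherent and valid. For any $\psi$ feasible in (2.2),
$$E(1-\ell_A)1\{\ell_A\le\alpha\}\ge E\psi\Big\{1-\ell_A-\frac{\ell_A}{\omega(\alpha)}\Big\}\ge\varepsilon\,E\psi(1-\ell_A).$$
This proves the lower bound.

For the upper bound, let $n=2^{K-2}$ and $y>0$, and take independent time points. The state $\theta_1$ is observed exactly and equals 1 with probability $p$. The observation at time 2 is uninformative, and the odds of $\theta_2=0$ are $(1+y)\omega(\alpha)$. The vector $\zeta=(\theta_3,\dots,\theta_K)$ is uniform and observed exactly. Define
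$$A_s=\{\theta_1=1\}\cup\{\theta_2=1,\ \zeta=s\},\qquad B=\bigcup_sA_s,$$
and let $t=P(\theta_1=0,\theta_2=1,\zeta=s)$.

By continuity, we can choose $p\in(0,1)$ so that $t(1+y)\omega(\alpha)=\omega(\beta)(p+t)$. Then $Y_\beta(A_s)=p+t$, and
$$\frac p{p+t}=1-\frac{1-\varepsilon}{1+y}\le\varepsilon+y .$$
Let $u_s$ be the mass of true positives that $\varphi_B$ takes from $\{\theta_1=0,\zeta=s\}$. Coherence and the power requirement give $p+u_s\ge\rho(p+t)$ for all $s$. Validity for $B$ gives $y\sum_su_s\le p$. Therefore
$$\rho\le(\varepsilon+y)\Big(1+\frac1{ny}\Big).$$
The infimum over $y>0$ is $(\sqrt\varepsilon+n^{-1/2})^2$. ∎

### Proof of Theorem 3

Write $b=\omega(\alpha)$. With $U$ uniform on $(0,1)$, integration gives
$$h(M)=\int_0^1\{1-\omega(u)/M\}_+\,du=E\frac{MU}{1+MU}.$$
Jensen's inequality yields $h(2b)\le\alpha$, so $r(\alpha)\ge1/2$. Also $h(M)\ge M/\{2(1+M)\}$. For a feasible pair with $M\ge b$, this gives
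$$q\Big(1-\frac bM\Big)\le2\alpha\Big(\frac{M-b}{M^2}+\frac{M-b}M\Big)\le2\alpha\Big(\frac1{4b}+1\Big)=\frac{1+3\alpha}2 .$$

(i) *Attainability.* The random cutoff rule is coherent. Its FSR is the expected average of $\ell_A$ over the list, which is at most $ET=qh(M)\le\alpha$. For any $\psi$ feasible in (2.2),
$$\mathrm{ETP}(A)/m=qE(1-\ell_A-\ell_A/M)_+\ge q(1-b/M)E\psi(1-\ell_A).$$
Thus $\tilde\rho_K(\alpha)\ge r(\alpha)$. Appending a time point that is always EE shows that $\tilde\rho_K(\alpha)$ is nonincreasing in $K$.

(ii) *Impossibility.* Suppose that $\rho$ can be retained in every HMM, for all $K$ and $m$. We show that $\rho\le r(\alpha)$.

Consider any $G$ classes with prescribed positive probabilities and prescribed levels $l(g)\in[0,1)$. They can be realized with $2G$ independent time points. The first $G$ are observed exactly, and the class $g$ is the first DE time among them. Time $G+g$ is uninformative and is EE with probability $l(g)$. For a set $I$ of classes, let $A_I$ be the event that the class $g$ lies in $I$ and $\theta_{G+g}=1$. A gene of class $g$ has $\ell_{A_I}=l(g)$ if $g\in I$, and $\ell_{A_I}=1$ otherwise. Let $B$ be the pattern for the set of all classes.

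Take the levels $l_j=j/(J+1)$, $0\le j\le J$, with $J$ large and chosen so that no $l_j$ equals $\alpha$. At level $j$ use $n^j$ classes, each with probability proportional to $1/|l_j-\alpha|$. The nonnull mass $t_j$ of one such class is then proportional to $1/|\omega(l_j)-b|$. Let $P_j$ be the total probability of level $j$. Let $mP_jX_j$ be the number of level-$j$ genes in $R(B)$, and put $s_j=EX_j\in[0,1]$.

If $l_j<\alpha<l_{j'}$, then one class from each of these levels together have average GLIS exactly $\alpha$. The oracle for that pair of classes has yield $t_j+t_{j'}$. Using coherence and averaging over all such pairs of classes, we obtain
$$\frac{s_j-\rho}{b-\omega(l_j)}+\frac{s_{j'}-\rho}{\omega(l_{j'})-b}\ge0 .\tag{A.8}$$

Next we use the constraint $\mathrm{FSR}(B)\le\alpha$. There is a constant $C_J$, not depending on $n$, such that with probability tending to 1 as $m\to\infty$, at most $C_JmP_j/n$ genes have level below $j$, for every $j\ge1$. On this event, $X_j\ge n^{-1/2}$ implies that the average GLIS in $R(B)$ is at least $l_j(1-C_Jn^{-1/2})$. The largest $j$ with $X_j\ge n^{-1/2}$ is at least the number of indices $j\ge1$ with this property. Hence, for large $n$,
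$$\alpha\ge\frac{1-C_Jn^{-1/2}}{J+1}\sum_{j=1}^JP(X_j\ge n^{-1/2})-o(1).$$
Each $X_j$ is bounded by a variable that tends to 1 in mean, so $P(X_j\ge n^{-1/2})\ge s_j-n^{-1/2}-o(1)$. Let $m\to\infty$ and then $n\to\infty$ along subsequences. We obtain numbers $s_j\in[0,1]$ that satisfy (A.8) and
$$\frac1{J+1}\sum_{j=1}^Js_j\le\alpha .\tag{A.9}$$

Let $\mu_J$ be the maximum of $(\rho-s_{j'})/\{\omega(l_{j'})-b\}$ over $l_{j'}>\alpha$. By (A.8),
$$s_j\ge\rho+\mu_J\{b-\omega(l_j)\}\qquad\text{for all }j .$$
Taking $j=0$ and $j=J$ gives $-1/(J-b)\le\mu_J\le(1-\rho)/b$. Along a subsequence $J\to\infty$, we thus have $\mu_J\to\mu\in[0,(1-\rho)/b]$. Fatou's lemma and (A.9) give
$$\int_0^1\big[\rho+\mu\{b-\omega(u)\}\big]_+\,du\le\alpha .$$
If $\mu=0$, then $\rho\le\alpha\le r(\alpha)$. Otherwise put $q=\rho+\mu b\le1$ and $M=q/\mu$. The integral equals $qh(M)$, so $(q,M)$ is feasible and $\rho=q(1-b/M)\le r(\alpha)$. ∎
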